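# Lazy Greedy Primal-Dual Coordinate Descent and Deterministic Lower Bounds for Doubly Sparse Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study empirical risk minimization with $n$ samples, $d$ features, smooth convex losses, a separable strongly convex regularizer and condition number $\kappa$. The optimal primal and dual vectors are known to have at most $s$ and $k$ nonzero entries. Existing guarantees for greedy primal-dual methods require sparsity along the whole run. We give a deterministic greedy method that needs sparsity only at the solution. It converges linearly and takes time $\tilde O(sn+kd+sk\kappa+kd\kappa/n)$.

We also prove that every deterministic algorithm must read $\tilde\Omega(\min\{nd,\ sn+kd+sk\kappa\})$ entries of the data to reach inverse-polynomial accuracy. This holds when $2\le s\le d/2$, $2\le k\le n/2$ and one of $s,k$ is at least logarithmic in the dimensions. If moreover $d\le sn$ or $\kappa\le n$, the two results determine the number of reads up to logarithmic factors. In particular, deterministic methods that avoid reading the whole matrix cannot be accelerated from $\kappa$ to $\sqrt\kappa$.

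## 1. Introduction

Training a regularized linear predictor means solving

$$\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n\phi_i(a_i^\top x)+g(x),\tag{1}$$

where $a_1,\dots,a_n$ are the rows of a data matrix $A$, the $\phi_i$ are losses and $g$ is a regularizer.

The solution is often sparse in two ways. An $\ell_1$ term in $g$ leaves few active features, and a margin loss leaves few support vectors. With $s$ active features and $k$ support vectors, optimality can be checked from $s$ columns and $k$ rows of $A$. One may therefore hope to solve (1) without reading most of the data.

Lei et al. (2017) pursued this goal with a deterministic method, Doubly Greedy Primal-Dual coordinate descent (DGPD). Their analysis assumes sparsity of the vectors produced during the run, and they leave acceleration open. We show how to remove that assumption, what removing it must cost, and that acceleration is impossible for deterministic methods.

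Section 2 fixes the model, reviews earlier work and states the main result. Section 3 describes our method, and Section 4 analyzes it. Section 5 proves the lower bounds.

## 2. Formulation and related work

**Notations.** We write $[n]=\{1,\dots,n\}$ and $(t)_+=\max\{t,0\}$. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_0$ counts nonzero entries. Soft thresholding is $\operatorname{soft}_\lambda(t)=\operatorname{sign}(t)(|t|-\lambda)_+$. Row $i$ and column $j$ of a matrix $B$ are $B_i$ and $B^j$. The symbols $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in $n$, $d$ and $1/\epsilon$.

**Assumptions.**

- The regularizer $g(x)=\sum_jg_j(x_j)$ is closed and $\mu$-strongly convex, and $g(0)$ is finite.
- Each $\phi_i$ is convex, $1/\gamma$-smooth and bounded below.
- Every row satisfies $\|a_i\|\le R$. We set $\kappa=R^2/(\mu\gamma)$, increasing $R$ if necessary so that $\kappa\ge1$.
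- The minimizer $x^*$ and the dual solution $y_i^*=\phi_i'(a_i^\top x^*)$ satisfy $\|x^*\|_0\le s$ and $\|y^*\|_0\le k$, where $s,k\ge1$.

An algorithm knows $g$, the $\phi_i$ and the parameters above. It learns about $A$ by reading entries. In upper bounds, arithmetic, roots and the scalar subproblems of Section 3 have unit cost. These subproblems have closed forms for the elastic net with the squared or smoothed hinge loss. In lower bounds, only reads are charged.

### 2.1. Primal, dual and primal-dual formulations

Put $u=\sqrt\mu\,x$, $v=\sqrt{\gamma/n}\,y$ and $B=A/\sqrt{n\mu\gamma}$. Then (1) becomes

$$\min_u\max_v\ \mathcal L(u,v)=f(u)+v^\top Bu-h(v).\tag{2}$$

Here $f_j(u_j)=g_j(u_j/\sqrt\mu)$ and $h_i(v_i)=\phi_i^*(\sqrt{n/\gamma}\,v_i)/n$. Both $f=\sum_j f_j$ and $h=\sum_i h_i$ are $1$-strongly convex and finite at zero. The rows of $B$ have norm at most

$$\rho=\sqrt{\kappa/n}.$$

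The primal and dual objectives are $P(u)=f(u)+h^*(Bu)$ and $D(v)=-f^*(-B^\top v)-h(v)$. The saddle point satisfies

$$z^*:=-B^\top v^*\in\partial f(u^*),\qquad w^*:=Bu^*\in\partial h(v^*).\tag{3}$$

The initial gap $\Delta_0=P(0)-D(0)$ does not depend on $A$, so we treat it as known. If it is zero, the solution is zero, and we exclude this case. For $0<\epsilon\le1/2$, an **$\epsilon$-solution** is a pair with

$$\|u-u^*\|^2+\|v-v^*\|^2\le\epsilon\Delta_0 .$$

### 2.2. Related work

SDCA (Shalev-Shwartz & Zhang, 2013) and SPDC (Zhang & Xiao, 2014) converge linearly, but their running times are at least $nd$. For general finite sums, Woodworth & Srebro (2016) separate deterministic from randomized methods. In that setting both kinds of method can achieve a square-root dependence on $\kappa$.

Lei et al. (2017) state the bound $\tilde O(\bar s(n+d)(1+\kappa/n))$ for DGPD. Here $\bar s$ must bound, at every iteration, the sparsity of the difference between the primal iterate and the best response to the dual iterate. Primal-Dual Block Frank-Wolfe (Lei et al., 2019) treats an $\ell_1$-constrained version, and its theorem likewise assumes that all best responses along the run are sparse. Sparsity of $x^*$ does not supply these assumptions.

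Juditsky et al. (2023) and Garber (2025) obtain rates that depend on the sparsity of the solution. They work with stochastic or exact gradients, and an exact gradient of (1) can cost $nd$.

Sampling gives sublinear algorithms for matrix games and classification, with polynomial dependence on $1/\epsilon$ (Grigoriadis & Khachiyan, 1995; Clarkson et al., 2012). Maiti et al. (2023) use randomization to find equilibria of small support from few entries. Deterministic algorithms for general games need quadratically many entries (Grigoriadis & Khachiyan, 1995; Fearnley & Savani, 2016). A strict pure saddle point, however, can be found deterministically with linearly many reads (Bienstock et al., 1991), and even in linear time (Dallant, 2026).

This leaves the question behind DGPD: *how much can a deterministic method gain from the fact that the solution is doubly sparse?*

### 2.3. Our contribution

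We answer this question with a new method, Lazy Greedy Primal-Dual coordinate descent (LGPD), and a lower bound.

**Theorem 2.1 (Main result).** Make the assumptions of Section 2.

1. LGPD is deterministic and finds an $\epsilon$-solution in time
$$\tilde O\big(sn+kd+sk\kappa+kd\kappa/n\big).$$
The dependence on $\epsilon$ is a single factor $\log(1/\epsilon)$.
2. Let $2\le s\le d/2$, $2\le k\le n/2$, $\max\{s,k\}\ge\log_2(4\max\{n,d\})$ and $\epsilon\le(nd)^{-7}$. In the worst case, every deterministic algorithm that finds an $\epsilon$-solution reads
$$\Omega\big(\min\{nd,\ sn+kd+sk\kappa\}/\log n\big)$$
entries.

If $d\le sn$ or $\kappa\le n$, the term $kd\kappa/n$ is dominated by the others. Under the conditions of part 2, the optimal number of reads is then

$$\tilde\Theta\big(\min\{nd,\ sn+kd+sk\kappa\}\big),$$

and LGPD has optimal running time, up to logarithms, whenever $sk\kappa\le nd$.

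The terms $sn+kd$ are the cost of checking a solution, and $sk\kappa$ is the cost of finding its support. The lower bound for this last term already holds at constant relative error, for the elastic-net SVM with squared hinge loss (Theorem 5.1).

*Table 1. Running times, omitting logarithmic factors.*

| Method | Time | Deterministic | Sparsity assumed |
|---|---|---|---|
| SDCA | $nd(1+\kappa/n)$ | no | none |
| SPDC | $nd(1+\sqrt{\kappa/n})$ | no | none |
| DGPD, as stated | $\bar s(n+d)(1+\kappa/n)$ | yes | along the run |
| **LGPD** | $sn+kd+sk\kappa+kd\kappa/n$ | yes | solution only |
| **Lower bound** (Theorem 2.1, part 2) | $\min\{nd,\ sn+kd+sk\kappa\}$ | yes | solution only |

We do not determine the complexity when both $d>sn$ and $\kappa>n$, or when both $s$ and $k$ are sublogarithmic.

## 3. The Lazy Greedy Primal-Dual (LGPD) method

To select a dual coordinate greedily we need $Bu$, where $u$ is the primal response to the current $v$. Even close to the optimum, this response may have $d$ small nonzero entries, all of which move at every step. Tracking them exactly would require the whole matrix.

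LGPD damps the response so that small coordinates hardly move. It then reads a column only when the corresponding coordinate has moved appreciably. An $\ell_1$ penalty controls the dual vector. The damping and the penalty are reduced in stages.

Several ingredients have precedents. Decreasing penalties are used by Xiao & Zhang (2013), and potentials of logarithmic degree appear in $p$-norm algorithms (Gentile, 2003). Amortized lazy updates go back to Karmarkar (1984), and our counting of drop steps is that of away-step Frank-Wolfe (Lacoste-Julien & Jaggi, 2015). Caching both matrix-vector products follows DGPD.

**Parameters.** Fix $p=\max\{2,\lceil\log_2d\rceil\}$, $M=1+\rho^2$ and $W=1000sp^2$. A stage has a scale $\delta>0$ and uses

$$a=\frac\delta{\sqrt s},\qquad b=\frac\delta{\sqrt k},\qquad \zeta=\frac b8,\qquad \eta=\frac{\zeta}{2\rho\sqrt W}.\tag{4}$$

It also uses the functions

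$$c(t)=\min\{1,|t|/a\}^p,\quad \Psi(t)=\int_0^tc,\quad \Lambda(t)=\int_0^t\Psi,\quad Q(t)=\int_0^t\sqrt c .$$

Both $\Psi$ and $Q$ are odd increasing bijections of $\mathbb R$, with closed forms.

**The damped response.** Write $\Lambda^*(u)=u^2/2+\omega(u)$. Then $\omega(0)=0$ and $\omega'(\Psi(t))=t-\Psi(t)$. Hence $\omega$ is convex, $\omega'(u)$ has the sign of $u$, and $|\omega'|\le a$.

Let $r_j(u)=f_j(u)-u^2/2$, which is convex. The formula for the conjugate of a sum gives

$$F_j(z):=(f_j+\omega)^*(z)=\min_t\{\Lambda(t)+r_j^*(z-t)\}.\tag{5}$$

The minimizer $t_j(z)$ is the unique solution of $z-t\in\partial r_j(\Psi(t))$, and $F_j'(z)=\Psi(t_j(z))$. Since $\partial r_j$ is monotone, $t_j$ is nondecreasing and $1$-Lipschitz. Thus $F_j$ is $1$-smooth. For the elastic net, $r_j(u)=\lambda|u|$ and $t_j=\operatorname{soft}_\lambda$.

Given $v$, we write

$$z=-B^\top v,\qquad t_j=t_j(z_j),\qquad \sigma_j=\Psi(t_j),\qquad q_j=Q(t_j),\qquad w=B\sigma .$$

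The vector $\sigma$ is the damped response. A stage approximately minimizes

$$\Phi(v)=\sum_jF_j(z_j)+\sum_iH_i(v_i),\qquad H_i(v_i)=h_i(v_i)+b|v_i| .$$

The gradient of the first sum is $-w$.

**Primal Updates.** We never compute $w$. We store a lagging copy $\tilde q$ of $q$, together with $\tilde u_j=\Psi(Q^{-1}(\tilde q_j))$ and $\tilde w=B\tilde u$.

Coordinate $j$ is *fresh* if $\tilde q_j$ lies between $0$ and $q_j$, inclusive, and $|q_j-\tilde q_j|\le2\eta$. Otherwise it is *stale*. To *refresh* $j$, set $\tilde q_j=\operatorname{soft}_\eta(q_j)$ and update $\tilde u_j$ and $\tilde w$. This reads $B^j$ only if $\tilde u_j$ changes. After a refresh, $j$ stays fresh until $q_j$ has moved by more than $\eta$.

**Dual Updates.** The score of adding $\tau$ to $v_i$ is

$$S_i(\tau)=\tilde w_i\tau-2\zeta|\tau|-\tfrac M2\tau^2-H_i(v_i+\tau)+H_i(v_i).\tag{6}$$

We take the best step if its score is large enough. Otherwise we try to set one coordinate to zero.

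**Algorithm 1 (LGPD).**

1. Set $v=0$, $z=0$ and $\delta=\sqrt{\Delta_0}$.
2. *Start a stage.* Set the parameters (4) and compute $q$. Set $\tilde u=0$ and $\tilde w=0$, and refresh every $j$.
3. *Select a step.*
   - If $\max_{i,\tau}S_i(\tau)\ge\zeta^2/(2M)$, choose a maximizer $(i,\tau)$. This is a *greedy step*.
   - Otherwise, if some $i$ has $v_i\ne0$ and $S_i(-v_i)\ge0$, choose it with $\tau=-v_i$. This is a *drop step*.
   - Otherwise go to 5.
4. Set $v_i\leftarrow v_i+\tau$ and $z\leftarrow z-\tau B_i^\top$. Recompute $q$, refresh every stale coordinate, and go to 3.
5. *End the stage.* If $12\delta^2\le\epsilon\Delta_0$, return $(\sigma,v)$. Otherwise set $\delta\leftarrow2^{-1/p}\delta$ and go to 2.

### 3.1. Efficient implementation

Keep the values $\max_\tau S_i(\tau)$ in a heap, and keep a list of the coordinates that can be dropped. Apart from its refreshes, a step reads one row and changes one score, so it costs $O(d+\log n)$. Reading a column and rebuilding both structures costs $O(n)$. Each stage has a further cost $O(n+d)$.

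## 4. Convergence analysis

Let $J$ and $I$ be the supports of $u^*$ and $v^*$.

**Definition 4.1.** In a stage of scale $\delta$, the *primal gap* is $X=\sum_jX_j$, where

$$X_j(v)=F_j(z_j)+f_j(u_j^*)+\omega(u_j^*)-z_ju_j^* .$$

The *dual gap* is $Y(v)=h(v)-h(v^*)-\langle w^*,v-v^*\rangle$. We combine them in two ways:

$$\Gamma=X+Y+b\|v_{I^c}\|_1,\qquad E=X+Y+b(\|v\|_1-\|v^*\|_1).$$

Because $\langle z,u^*\rangle=-\langle v,w^*\rangle$, the difference $E-\Phi$ does not depend on $v$. In particular, $E$ is convex.

**Theorem 4.2.** LGPD returns an $\epsilon$-solution after $T=O(p\log(1/\epsilon))$ stages. It makes $O(Tk(1+\kappa/n))$ row reads and $O(T(s+skp^2\kappa/n))$ column reads. Its running time is

$$O\Big(\big[\,sn+k(1+\kappa/n)(d+\log n)+sk\kappa p^2\,\big]\,p\log\tfrac1\epsilon\Big).$$

We first record properties of the gaps. We then bound the total sensitivity of the response, which controls both the dual progress and the primal cost. Finally we connect consecutive stages.

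**Lemma 4.3 (Gaps).** For every $v$ in the domain of $h$:

1. $X_j\ge\frac12(\sigma_j-u_j^*)^2$ for all $j$, and $Y\ge\frac12\|v-v^*\|^2$.
2. $X_j\ge\Lambda(t_j)$ for $j\notin J$.
3. $|E-\Gamma|\le\Gamma/2+\delta^2$.

Moreover, $E(v^*)\le\delta^2/2$.

*Proof.* We have $X_j=\max_u\chi_j(u)$, where

$$\chi_j(u)=z_j(u-u_j^*)-(f_j+\omega)(u)+(f_j+\omega)(u_j^*).\tag{7}$$

This function is $1$-strongly concave, is maximized at $\sigma_j$ and vanishes at $u_j^*$. That gives the first inequality of part 1. The second follows from (3) and strong convexity of $h$.

For $j\notin J$, equation (5) gives

$$X_j=\min_t\big\{\Lambda(t)+[\,r_j^*(z_j-t)+r_j(0)\,]\big\}.\tag{8}$$

The bracket is nonnegative and the minimum is attained at $t_j$. This proves part 2.

For part 3, use $|I|\le k$ to get

$$|E-\Gamma|\le b\|(v-v^*)_I\|_1\le\delta\sqrt{2Y}\le Y/2+\delta^2.\tag{9}$$

Finally let $v=v^*$. By (3),

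$$\chi_j(u)\le-\tfrac12(u-u_j^*)^2-\omega(u)+\omega(u_j^*).$$

For $j\notin J$ this is at most zero. For $j\in J$ it is at most $a^2/2$, since $\omega$ is $a$-Lipschitz. Hence $E(v^*)=X(v^*)\le sa^2/2=\delta^2/2$. ∎

Define the convex set $\mathcal K=\{v:E(v)\le40\delta^2\}$. On this set the response behaves as if it had only $W=O(sp^2)$ coordinates.

**Lemma 4.4 (Total sensitivity).** If $v\in\mathcal K$, then $\sum_jc(t_j)\le W$. If all coordinates are also fresh, then $\|\tilde w-w\|_\infty\le\zeta$.

*Proof.* Lemma 4.3 gives $X\le\Gamma\le82\delta^2$. For $0\le\alpha\le1$ we have $c(\alpha t)\ge\alpha^pc(t)$. Therefore

$$\Lambda(t)=t^2\int_0^1(1-\alpha)c(\alpha t)\,d\alpha\ \ge\ \frac{t^2c(t)}{(p+1)(p+2)}\ \ge\ \frac{t^2c(t)}{3p^2}.$$

The indices in $J$ contribute at most $s$ to $\sum_jc(t_j)$. Those with $|t_j|\le a/2$ contribute at most $d2^{-p}\le1$. Every other index satisfies

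$$c(t_j)\le12p^2\Lambda(t_j)/a^2\le12p^2X_j/a^2 .$$

The sum is therefore at most $s+1+984sp^2\le W$.

If $j$ is fresh, then $Q^{-1}(\tilde q_j)$ lies between $0$ and $t_j$. On that interval $\Psi'\le\sqrt{c(t_j)}\,Q'$. Hence $|\tilde u_j-\sigma_j|\le2\eta\sqrt{c(t_j)}$, and

$$\|\tilde u-\sigma\|\le2\eta\sqrt W=\zeta/\rho .$$

The second claim follows because each row of $B$ has norm at most $\rho$. ∎

**Lemma 4.5 (Dual progress).** Suppose a stage starts with $\Gamma\le26\delta^2$. Then:

1. All its iterates lie in $\mathcal K$.
2. It takes $O(kM)$ greedy steps, and its step lengths satisfy $\sum|\tau|\le41\delta^2/\zeta$.
3. It terminates with $\Gamma\le6\delta^2$.

*Proof.* By Lemma 4.3, the first iterate lies in $\mathcal K$, and $E\ge-\delta^2$ everywhere.

Suppose the current iterate lies in $\mathcal K$. All coordinates are fresh when a step is selected, so Lemma 4.4 applies. The smooth part of $\Phi$ has curvature at most $\|B_i\|^2\le M$ along coordinate $i$. Thus

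$$\Phi(v)-\Phi(v+\tau e_i)\ \ge\ w_i\tau-\tfrac M2\tau^2-H_i(v_i+\tau)+H_i(v_i)\ \ge\ S_i(\tau)+\zeta|\tau|.\tag{10}$$

Every selected step has nonnegative score, so the next iterate also lies in $\mathcal K$. This proves part 1.

The total decrease of $\Phi$ is at most $41\delta^2$. By (10), we get $\sum|\tau|\le41\delta^2/\zeta$, and there are at most $82M\delta^2/\zeta^2=O(kM)$ greedy steps. This proves part 2. Every drop step reduces $\|v\|_0$, so the stage terminates.

At termination, define

$$G_i(\tau)=w_i\tau-H_i(v_i+\tau)+H_i(v_i).$$

This function is concave and vanishes at zero. Moreover,

$$G_i(\tau)\le S_i(\tau)+3\zeta|\tau|+\tfrac M2\tau^2,\qquad S_i(\tau)<\frac{\zeta^2}{2M}.$$

At $|\tau|=\zeta/M$ these give $G_i(\tau)\le4\zeta|\tau|$. Concavity extends this bound to all $|\tau|\ge\zeta/M$. For smaller $|\tau|$ we get $G_i(\tau)\le4\zeta|\tau|+\zeta^2/(2M)$. The last term is not needed when $\tau=-v_i$, because then either $\tau=0$ or $S_i(\tau)<0$.

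Apply these bounds with $\tau=v_i^*-v_i$, which equals $-v_i$ outside $I$. Convexity of the smooth part of $\Phi$ gives

$$E(v)-E(v^*)\le\sum_iG_i(v_i^*-v_i)\le\frac b2\|v-v^*\|_1+\frac{k\zeta^2}{2M}.$$

Now use $E(v^*)\le\delta^2/2$, $k\zeta^2/(2M)\le\delta^2/4$ and (9). We obtain

$$X+Y+\frac b2\|v_{I^c}\|_1\ \le\ \frac34\delta^2+\frac32\delta\sqrt{2Y}\ \le\ 3\delta^2+\frac Y2 .$$

Hence $\Gamma/2\le3\delta^2$. ∎

**Lemma 4.6 (Primal cost).** A stage that starts with $\Gamma\le26\delta^2$ makes $O(s+k\rho^2W)$ column reads.

*Proof.* We first show that $Q^2\le4\Lambda$. For $0\le t\le a$,

$$Q(t)\sqrt{c(t)}=\frac{2t\,c(t)}{p+2}\le\frac{2t\,c(t)}{p+1}=2\Psi(t).$$

Beyond $a$, the left side has slope $1$ and the right side has slope $2$. So $(Q^2)'\le4\Lambda'$ on $[0,\infty)$, and the claim follows by integration and symmetry.

At the start of the stage, column $j$ is read only if $|q_j|>\eta$. For $j\notin J$ this forces $X_j\ge\Lambda(t_j)>\eta^2/4$. The number of initial reads is therefore at most

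$$s+104\,\delta^2/\eta^2=O(s+k\rho^2W).$$

Now consider a step in coordinate $i$. Its whole segment lies in the convex set $\mathcal K$. Along the segment each $q_j$ is Lipschitz, and almost everywhere

$$\sum_j\left|\frac{dq_j}{dv_i}\right|\le\sum_j\sqrt{c(t_j)}\,|B_{ij}|\le\rho\sqrt W,$$

by Cauchy–Schwarz and Lemma 4.4. By Lemma 4.5, the total variations of the $q_j$ over the stage sum to at most $41\delta^2\rho\sqrt W/\zeta$.

Each refresh after the initial ones uses more than $\eta$ of this variation. Their number is at most

$$\frac{41\delta^2\rho\sqrt W}{\zeta\eta}=\frac{82\,\delta^2\rho^2W}{\zeta^2}=O(k\rho^2W).\qquad∎$$

**Lemma 4.7 (Change of stage).** Every stage starts with $\Gamma\le26\delta^2$.

*Proof.* Suppose a stage has just ended with $\bar\Gamma\le6\bar\delta^2$, where bars denote its quantities. We compare the two primal gaps at the same $v$.

Since $a=2^{-1/p}\bar a$, we have $c\le2\bar c$ and hence $\Lambda\le2\bar\Lambda$. By (8), $X_j\le2\bar X_j$ for $j\notin J$.

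The derivatives of $\omega$ and $\bar\omega$ have the same sign and magnitude at most $\bar a$. Thus $\omega-\bar\omega$ is $\bar a$-Lipschitz. For $j\in J$, equation (7) and Lemma 4.3 give

$$\begin{aligned}\chi_j(u)&\le\bar\chi_j(u)+\bar a|u-u_j^*|\\&\le\bar X_j-\tfrac12(u-\bar\sigma_j)^2+\bar a|u-\bar\sigma_j|+\bar a|\bar\sigma_j-u_j^*|\ \le\ 2\bar X_j+\bar a^2 .\end{aligned}$$

Summing over $j$, we get $X\le2\bar X+\bar\delta^2$. The dual gap is unchanged and $b\le\bar b$. Since $p\ge2$, it follows that $\Gamma\le13\bar\delta^2\le26\delta^2$.

For the first stage, make the same comparison with the undamped problem: take $\bar\omega=0$, $\bar\Lambda(t)=t^2/2$ and $\bar a=a$. At $v=0$ we have $\bar X+Y=D(v^*)-D(0)\le\Delta_0=\delta^2$. Hence $\Gamma\le3\delta^2$. The lemma follows by induction, using Lemma 4.5. ∎

**Proof of Theorem 4.2.** By Lemmas 4.3, 4.5 and 4.7, every stage ends with

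$$\|\sigma-u^*\|^2+\|v-v^*\|^2\le2\Gamma\le12\delta^2 .$$

So the output is an $\epsilon$-solution. Each stage multiplies $\delta^2$ by $2^{-2/p}$, which gives the bound on $T$.

A greedy step increases $\|v\|_0$ by at most one, a drop step decreases it by one, and $v$ starts at zero. Over the whole run there are therefore no more drop steps than greedy steps. This gives $O(TkM)$ row reads. Lemma 4.6 gives the column count, and Section 3.1 converts both counts into time. ∎

## 5. Lower bounds

Our hard instances use the elastic net and squared hinge losses with margins $\theta_i\ge0$. In the normalization (2),

$$P(u)=\frac12\sum_{i=1}^n\big(\theta_i-(Bu)_i\big)_+^2+\frac12\|u\|^2+\lambda\|u\|_1,\qquad\Delta_0=\frac12\sum_i\theta_i^2 .\tag{11}$$

A vector $u$ is optimal exactly when

$$u=\operatorname{soft}_\lambda(B^\top\xi),\qquad\text{where }\ \xi_i=(\theta_i-(Bu)_i)_+ .\tag{12}$$

The dual solution is then $-\xi$. Call $B$ *admissible* if its rows have norm at most $\rho$ and its solution satisfies $\|u\|_0\le s$ and $\|\xi\|_0\le k$.

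### 5.1. The cost of finding the support

**Theorem 5.1.** Let $s\le d/2$, $k\le n/2$ and $k\kappa\ge256n$, and take all $\theta_i=1$. In each case below there is a $\lambda>0$ with the following property. Every deterministic algorithm that returns $\hat u$ with $\|\hat u-u^*\|\le\|u^*\|/2$ on all admissible matrices reads, on some admissible matrix,

- **(a)** $\Omega(\min\{nd,\ sk\kappa\})$ entries, if $s\ge\log_2(4n)$;
- **(b)** $\Omega(\min\{nd,\ k\kappa\})$ entries, if $k\ge\log_2(4d)$.

The same bounds hold for finding an $\epsilon$-solution with $\epsilon\le k/(256n)$.

As in the deterministic lower bounds for games cited in Section 2.2, an adversary hides the solution among unread entries. Here it must also keep both supports small and respect the bound on row norms.

*Proof.* Suppose an algorithm makes at most $N$ reads on every admissible matrix. Run it against the adversary for at most $N$ reads. If $N$ is too small, we complete the answers to two admissible matrices. Their solutions $u,u'$ will have disjoint supports and squared norms at least $k/128$.

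The algorithm must then stop with the same output on both matrices. However,

$$\|u-u'\|\ge(\|u\|+\|u'\|)/\sqrt2,$$

so no output has relative error at most $1/2$ for both. An $\epsilon$-solution with $\epsilon\le k/(256n)$ has squared error at most $k/512$, so it is excluded as well.

We use one elementary estimate. Suppose $Z$ contains at most a $1/256$ fraction of a ground set, and $U$ is a uniformly random $r$-subset of that set. A union bound over subsets of the $r$ draws gives

$$\Pr\big[|U\cap Z|\ge r/4\big]\le2^r\,256^{-r/4}=2^{-r}.\tag{13}$$

**Case (a).** Set

$$\alpha=\frac1{\sqrt{2sk}},\qquad\beta=16\alpha,\qquad\lambda=\frac{\alpha k}8,\qquad m=\min\Big\{d,\Big\lfloor\frac{sk\rho^2}{128}\Big\rfloor\Big\},\qquad\ell=\Big\lfloor\frac m{256}\Big\rfloor .$$

The hypotheses give $m\ge2s$. All columns outside $[m]$ are zero.

*The adversary.* In each row, the first $\ell$ distinct entries requested in the columns $[m]$ are answered with $0$. Later ones are answered with $\beta$. Let $Z_i\subseteq[m]$ be the positions answered with $0$ in row $i$.

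Suppose $N<n(\ell+1)/2$. Then more than $n/2$ rows have received only zeros. Choose a set $I$ of $k$ such rows.

Call an $s$-subset $J\subseteq[m]$ *good* if $|J\cap Z_i|\le s/4$ for every $i\in[n]$. By (13), a random $s$-subset fails to be good with probability at most $n2^{-s}\le1/4$. Applying this to a random pair of disjoint $s$-subsets shows that two disjoint good sets exist.

*The completion.* Given a good set $J$, define

$$B_{ij}=\begin{cases}\alpha&\text{if } i\in I,\ j\in J\setminus Z_i,\\ \beta&\text{if } i\notin I,\ j\in[m]\setminus Z_i,\\0&\text{otherwise.}\end{cases}$$

This agrees with all answers. Every row has squared norm at most $m\beta^2=128m/(sk)\le\rho^2$.

*The solution.* Let $(u,\xi)$ satisfy (12) for the problem that keeps only the rows in $I$. The matrix is nonnegative, so $u\ge0$ and $0\le\xi_i\le1$. Also $u$ is supported in $J$, with $u_j\le\alpha k$. For $i\in I$ we get $(Bu)_i\le\alpha^2sk=1/2$, and so $\xi_i\ge1/2$.

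For any row $r\notin I$, goodness of $J$ now gives

$$\sum_{j\in J\setminus Z_r}u_j\ \ge\ \alpha\sum_{i\in I}\xi_i\,\big|J\setminus(Z_i\cup Z_r)\big|-\lambda s\ \ge\ \frac{\alpha ks}4-\frac{\alpha ks}8=\frac{\alpha ks}8 .\tag{14}$$

Hence $(Bu)_r\ge\beta\alpha ks/8=1$. Every omitted row has $\xi_r=0$, so $u$ satisfies (12) for the full matrix, and $B$ is admissible. By (14), $\|u\|^2\ge(\alpha ks/8)^2/s=k/128$.

The two disjoint good sets give the required pair of matrices. Therefore

$$N\ge n(\ell+1)/2\ge nm/512=\Omega(\min\{nd,\ sk\kappa\}).$$

**Case (b).** Set

$$\beta=\sqrt{8/k},\qquad\lambda=k\beta/8=1/\beta,\qquad m=\min\{d,\lfloor k\rho^2/8\rfloor\}\ge2,\qquad\ell=\lfloor n/512\rfloor .$$

Again all columns outside $[m]$ are zero. In each column of $[m]$, answer the first $\ell$ distinct requests with $\beta$ and later ones with $0$. Let $Z_j$ be the rows answered with $\beta$ in column $j$.

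If $N<m(\ell+1)/2$, at least two columns of $[m]$ have received no zero. Let $j$ be either one. The set $[n]\setminus Z_j$ has at least $n/2$ elements. By (13) and a union bound, it contains a $k$-set $I$ with $|I\cap Z_{j'}|\le k/4$ for all $j'\in[m]$.

Complete column $j$ with $\beta/2$ on $I$ and $\beta$ elsewhere. Complete every other column with zeros. Each row then has squared norm at most $m\beta^2\le\rho^2$.

Take $u=e_j/\beta$. Then $\xi$ equals $1/2$ on $I$ and zero elsewhere. We have

$$(B^\top\xi)_j=k\beta/4=\lambda+1/\beta,\qquad 0\le(B^\top\xi)_{j'}\le k\beta/8=\lambda\quad(j'\ne j).$$

So (12) holds, the matrix is admissible, and $\|u\|^2=k/8$. The two choices of $j$ give the required pair. Therefore $N\ge nm/1024=\Omega(\min\{nd,k\kappa\})$. ∎

Determinism is essential for these instances. In case (a), every row outside $I$ equals $\beta$ on more than half of $[m]$, and no row in $I$ contains $\beta$. Sampling $\lceil\log_2(3n)\rceil$ entries of $[m]$ per row identifies $I$ with probability at least $2/3$. Reading those rows then solves the instance, with $O(n\log n+kd)$ reads in total.

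### 5.2. The cost of checking, and the main result

**Proposition 5.2.** Let $2\le s\le d/2$, $2\le k\le n/2$ and $\epsilon\le(nd)^{-7}$. In the worst case, every deterministic algorithm that finds an $\epsilon$-solution reads at least $(sn+kd)/4$ entries.

*Proof.* In (11), take $\lambda=0$, $\theta_i=1$ for $i<k$, and $\theta_i=0$ for $i\ge k$. Let $\alpha=\min\{1,\rho\}/\sqrt{2sk}$. Let $B^0$ equal $\alpha$ on $[k-1]\times[s-1]$ and zero elsewhere. Its solution $u^0$ satisfies

$$\xi_i=\frac1{1+\alpha^2(s-1)(k-1)}\ge\frac12\quad(i<k),\qquad u_j^0\ge\frac\alpha2\quad(j<s),$$

and all other coordinates of $\xi$ and $u^0$ vanish.

Change one entry $(i,j)$ in either of two ways: to $\alpha$ with $i<k$ and $j\ge s$, or to $-\alpha$ with $i\ge k$ and $j<s$. The new matrix has at most $s$ nonzero columns and at most $k$ nonzero rows. Its zero rows have margin zero, and its squared row norms are at most $s\alpha^2\le\rho^2$. So it is admissible, as is $B^0$.

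At $u^0$, the $j$th partial derivative of the new objective has magnitude $\alpha\xi_i$ in the first case and $\alpha^2u_j^0$ in the second. Both are at least $\alpha^3/2$. The new objective is $2$-smooth, since $\|B\|_F^2\le sk\alpha^2\le1$. Its minimizer is therefore at distance at least $\alpha^3/4$ from $u^0$.

Since $\kappa\ge1$, we have $\alpha^2\ge2/(n^2d)$. Together with $\Delta_0\le n/4$ and $d\ge4$, this gives $\epsilon\Delta_0<(\alpha^3/8)^2$. No output is then an $\epsilon$-solution for both matrices. So on input $B^0$ the algorithm must read every entry that could have been changed. There are

$$(k-1)(d-s+1)+(s-1)(n-k+1)\ge(kd+sn)/4$$

such entries. ∎

**Proof of Theorem 2.1.** Part 1 follows from Theorem 4.2.

For part 2, Proposition 5.2 gives $\Omega(sn+kd)$. If $k\kappa<256n$, then $sk\kappa<256sn$ and we are done. Otherwise, if $s\ge\log_2(4n)$, apply Theorem 5.1(a). In the remaining case $s<\log_2(4n)$, so $k\ge\log_2(4d)$. Theorem 5.1(b) then applies, and it loses at most a factor $s=O(\log n)$. ∎

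The lower bound settles whether the guarantee of DGPD can be accelerated, and whether it can be stated in terms of $\|x^*\|_0$.

**Corollary 5.3.** For the elastic-net SVM with squared hinge loss, no deterministic algorithm finds $\epsilon$-solutions, for all parameter values, within either of the following times:

1. $\tilde O\big(\mathrm{poly}(s,k)\,(n+d)\,(1+\kappa/n)^{\nu}\big)$ for a fixed $\nu<1$. This includes the accelerated exponent $\nu=1/2$.
2. $\tilde O\big(s(n+d)(1+\kappa/n)\big)$, where $s$ bounds only the sparsity of $x^*$.

*Proof.* Let $n=d$ be large, $s=\lceil\log_2(4n)\rceil$ and $\epsilon=n^{-2}$. For the first claim take $k=s$ and $\kappa=n^{3/2}$. For the second take $k=\lfloor\sqrt n\rfloor$ and $\kappa=n$. In both cases Theorem 5.1(a) requires $\Omega(n^{3/2})$ reads. The proposed bounds are $\tilde O(n^{1+\nu/2})$ and $\tilde O(n)$, respectively. ∎
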